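\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{thrm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lmm}{Lemma}

\begin{document}

\title{Asymptotic normality of recursive estimators with data-driven bandwidths under strong mixing conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study recursive kernel estimators of a regression function when the observations are strongly mixing and each bandwidth is chosen from the data. We extend the central limit theorem of Amiri \cite{Amiri13} from deterministic to random bandwidth sequences, in functional form and under weaker mixing and moment conditions. Consistency of the bandwidths is not enough. We give one condition on their oscillation for arbitrary selection rules and another for non-anticipating rules, and we show that both are sharp.
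\end{abstract}

\section{Introduction}

This paper concerns sequential estimation of a regression function from dependent data. A recursive kernel estimator smooths each observation once, with its own bandwidth, and then discards it. Storage and updating are therefore cheap, but past bandwidths cannot be revised. If they are learned from the data, the estimator depends on the whole random path of the selection rule.

The family we consider was introduced by Amiri \cite{Amiri12}:
$$r_n^\ell(x)=\frac{\sum_{i=1}^n h_i^{-d\ell}\,m(Y_i)\,K\big((x-X_i)/h_i\big)}{\sum_{i=1}^n h_i^{-d\ell}\,K\big((x-X_i)/h_i\big)},\qquad \ell\in[0,1].$$
The value $\ell=0$ gives the estimator of Ahmad and Lin \cite{AL}, and $\ell=1$ that of Devroye and Wagner \cite{DW}. Under strong mixing, Roussas and Tran \cite{RT} proved asymptotic normality for $\ell=1$. Amiri \cite{Amiri13} treated every $\ell$, assuming an exponential moment, $nh_n^{d+2}\to\infty$, and mixing coefficients $O(k^{-\rho})$ with $\rho>\max(2,(d+2)/2)$. Later central limit theorems cover functional covariates \cite{ACT}, causal time series \cite{HCW}, random fields \cite{EMR} and conditional quantiles \cite{Merai}. These works use deterministic bandwidths.

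For non-recursive estimators, random bandwidths cause no loss. Boente and Fraiman \cite{BF} and Martins-Filho and Saraiva \cite{MS} showed, under strong mixing, that the normal limit survives whenever $\hat h_n/h_n\to1$ in probability. In the recursive setting, selection rules have been studied for independent data by Slaoui \cite{Slaoui} and by Comte and Marie \cite{CM}. Yang and Yao \cite{YY} obtain asymptotic normality for a particular online scheme with independent subjects. We know of no result that says which random sequences preserve the normal limit of a recursive estimator.

We address this question here. The answer depends on how the path $\ln(\hat h_i/h_i)$ oscillates on dyadic blocks of time.
\begin{itemize}
\item For an arbitrary rule, which may even use future observations, the theorem holds when the amplitude of the path and its product with the total variation tend to zero. In particular, the running minimum of \emph{any} strongly consistent selector is allowed, and no rate of consistency is needed.
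\item For a non-anticipating rule, it holds when the path is bounded and its $2$-variation tends to zero. The ratio $\hat h_n/h_n$ need not converge.
\item In neither case can ``tends to zero'' be replaced by ``is small''. Some smoothness of the kernel is also needed: with the uniform kernel, a decreasing and consistent sequence can destroy even the rate of convergence.
\end{itemize}
The limit theorem is functional, so it also covers random sample sizes. For deterministic bandwidths it needs only $\rho>2$ in every dimension and a finite number of moments.

Section~\ref{s2} gives the assumptions, the results and four lemmas. The results are proved in Section~\ref{s3}.

\section{Sequential regression estimation with random bandwidths}\label{s2}

\subsection{Notation and assumptions}

Let $\{(X_t,Y_t),\,t\in\mathbb N\}$ be identically distributed vectors in $\R^d\times\R^{d'}$, and let $\F_t=\sigma((X_s,Y_s),\,s\le t)$. Write $\alpha(k)$ for the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $t$, all $A\in\F_t$ and all $B\in\sigma((X_s,Y_s),\,s\ge t+k)$. Let $f$ be the density of $X_0$. For a real Borel function $m$, set
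$$r=\E(m(Y_0)\mid X_0=\cdot),\quad \varphi=rf,\quad \varphi_2=\E(m^2(Y_0)\mid X_0=\cdot)f,\quad V=\varphi_2/f-r^2 .$$

Fix $x\in\R^d$ and $\ell\in[0,1]$. Given positive random variables $\hat h_i$ on the same probability space, put
$$w_i=\hat h_i^{-d\ell}K\Big(\frac{x-X_i}{\hat h_i}\Big),\qquad \hat r_n^\ell(x)=\frac{\sum_{i\le n}w_i\,m(Y_i)}{\sum_{i\le n}w_i},$$
with sums starting at $i=1$ and $0/0=0$. The update is
$$\hat r_n^\ell(x)=\hat r_{n-1}^\ell(x)+\frac{w_n}{w_1+\dots+w_n}\big[m(Y_n)-\hat r_{n-1}^\ell(x)\big].$$
We compare $\hat h_i$ with a deterministic sequence $h_i$, which need not be known. Set $c_i=\ln(\hat h_i/h_i)$ and, for $j\ge0$,
$$A_j=\max_{2^j\le i\le2^{j+1}}|c_i|,\qquad T_j=\sum_{2^j<i\le 2^{j+1}}|c_i-c_{i-1}|,\qquad Q_j^2=\max\sum_k(c_{i_k}-c_{i_{k-1}})^2 .$$
The last maximum is over all $2^j\le i_0<i_1<\dots\le2^{j+1}$. These are the amplitude, the total variation and the squared $2$-variation on the $j$th block.

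We call $K$ \emph{regular of order 1} if there are a Borel function $K_1$ and constants $C,\epsilon_0>0$ such that, for all $u\in\R^d$ and $c\in\R$,
$$K(e^{-c}u)-K(u)=\int_0^cK_1(e^{-y}u)\,dy,\qquad |K(u)|+|K_1(u)|\le C(1+\|u\|)^{-d-\epsilon_0}.$$
It is \emph{regular of order 2} if $K_1$ is itself regular of order 1. The Epanechnikov and triangular kernels are of order 1. The Gaussian and biweight kernels are of order 2.

\medskip\noindent\textbf{\underline{Assumption H1.}} $K$ is bounded and nonnegative, $\int K=1$, and $\|u\|^dK(u)\to0$ as $\|u\|\to\infty$.

\medskip\noindent\textbf{\underline{Assumption H2.}} $h_n\downarrow0$, $nh_n^d\to\infty$, and $h_n$ is regularly varying with index $-\nu$, where $\nu d(1-\ell)<1$.

\medskip\noindent\textbf{\underline{Assumption H3.}}
\begin{description}
\item[(i)] $\alpha(k)=O(k^{-\rho})$ for some $\rho>2$.
\item[(ii)] The pairs $(X_s,X_t)$, $s\ne t$, have uniformly bounded densities.
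\end{description}

\noindent\textbf{\underline{Assumption H4.}} The functions $f,\varphi,\varphi_2$ are continuous at $x$, and $f(x)>0$. For some $p>2$ we have $\E|m(Y_0)|^p<\infty$, and one of the following holds.
\begin{description}
\item[(i)] $\E(|m(Y_0)|^p\mid X_0=\cdot)f(\cdot)$ is bounded near $x$, and $1/\rho+1/p<1/2$.
\item[(ii)] $nh_n^{dp/(p-2)}\to\infty$, and $1/\rho+2/p<1/2$.
\end{description}

\noindent\textbf{\underline{Assumption H5.}} One of the following holds.
\begin{description}
\item[(i)] $\hat h_n=h_n$ for all $n$.
\item[(ii)] $K$ is regular of order 1, and there are deterministic $v_j\ge1$ such that
$$A_jv_j\stackrel{P}{\to}0,\qquad \sup_j\,(A_jv_j+T_j/v_j)<\infty\quad\text{a.s.}$$
\item[(iii)] $K$ is regular of order 2, each $\hat h_n$ is $\F_n$-measurable, and
$$Q_j\stackrel{P}{\to}0,\qquad \sup_j\,(A_j+Q_j)<\infty\quad\text{a.s.}$$
\end{description}

The assumptions of \cite{Amiri13} imply H1--H4. There $n^{-1}\sum_{i\le n}h_i/h_n$ has a finite limit, so $h_n$ is regularly varying by the converse of Karamata's theorem \cite[Theorem 1.6.1]{BGT}. The condition $nh_n^{d+2}\to\infty$ then gives $\nu\le1/(d+2)$. A density with bounded second derivatives is bounded, which yields H3(ii). The exponential moment gives H4(ii) for every large $p\ge d+2$.

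Here we read the mixing condition of \cite{Amiri13} as a condition on the pairs $(X_t,Y_t)$, which is how it is used there. Mixing of $(X_t)$ alone cannot suffice, since one could add a common random shift to all the responses. The exponent in H4(i) also appears in \cite{SZ} for the Nadaraya--Watson estimator. We do not claim that the exponents in H3--H4 are optimal.

The following rules satisfy H5, provided the kernel has the stated regularity.
\begin{enumerate}
\item \emph{Monotone rules.} Let $\hat h_n$ be nonincreasing, with $c_n\to0$ in probability and $\sup_n|c_n|<\infty$ a.s. Then $T_j\le2A_j+2\ln(h_{2^j}/h_{2^{j+1}})$. Monotonicity between the points $\lfloor2^j(1+k/M)\rfloor$, $0\le k\le M$, with $M$ large, shows that $A_j\to0$ in probability. So H5(ii) holds with $v_j=1$. If $\tilde h_n$ is any positive selector with $\tilde h_n/h_n\to1$ a.s., then $\hat h_n=\min(\hat h_{n-1},\tilde h_n)$ is of this type.
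\item \emph{Averaged rules.} Let $h_n=C_0n^{-\nu}$, and let $\tilde C_n\to C_0$ in probability, with values in a compact subset of $(0,\infty)$. Take $\hat h_n=(\tilde C_1\cdots\tilde C_n)^{1/n}n^{-\nu}$. Then $c_n-c_{n-1}=O(1/n)$ and $\E A_j\to0$, so H5(ii) holds with $v_j=1$.
\item \emph{Rough online rules.} Let $c_n$ be adapted and a.s.\ bounded. Suppose $\E(c_t-c_s)^2\le\epsilon_j2^{-j}|t-s|$ on the $j$th block, with $\sum j^2\epsilon_j<\infty$. Any interval is a union of dyadic intervals, at most two of each length. Hence $\E Q_j^2\le2(j+1)^2\epsilon_j$, and H5(iii) holds.
\end{enumerate}

\subsection{Main results}

For $\nu s<1$ let $\beta_s=1/(1-\nu s)$, which is the limit of $n^{-1}\sum_{i\le n}(h_i/h_n)^s$. Set
$$\gamma_1=1-\nu d(1-\ell),\qquad \gamma_2=1-\nu d(1-2\ell),\qquad \Sigma^2=\frac{\beta_{d(1-2\ell)}}{\beta_{d(1-\ell)}^2}\,\frac{V(x)}{f(x)}\int K^2 .$$
By H2, $\gamma_2\ge\gamma_1>0$. For deterministic $h>0$ put
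$$\mu_0(h)=h^{-d\ell}\,\E K\Big(\frac{x-X_0}{h}\Big),\qquad \mu(h)=h^{-d\ell}\,\E\Big[\big(m(Y_0)-r(x)\big)K\Big(\frac{x-X_0}{h}\Big)\Big].$$
The bias at the realized bandwidths is $\mathcal B_n=\sum_{i\le n}\mu(\hat h_i)\big/\sum_{i\le n}\mu_0(\hat h_i)$. Below, $W$ is a standard Brownian motion.

\begin{thrm}\label{th1}
Assume H1--H5. For all $0<t_1<t_2$, in the Skorokhod space $D[t_1,t_2]$,
$$\Big(\sqrt{n\hat h_n^d}\,\big[\hat r^\ell_{\lfloor nt\rfloor}(x)-r(x)-\mathcal B_{\lfloor nt\rfloor}\big]\Big)_t\stackrel{\mathcal L}{\longrightarrow}\big(\Sigma\,t^{-\gamma_1}W(t^{\gamma_2})\big)_t .$$
In particular, $\sqrt{n\hat h_n^d}\,[\hat r_n^\ell(x)-r(x)-\mathcal B_n]\stackrel{\mathcal L}{\to}\mathcal N(0,\Sigma^2)$.
\end{thrm}

With more smoothness the bias is explicit, and the variance can be estimated recursively. Let
$$b(x)=\frac12\sum_{i,k}\Big(\frac{\partial^2r(x)}{\partial x_i\partial x_k}+2\frac{\partial\ln f(x)}{\partial x_i}\frac{\partial r(x)}{\partial x_k}\Big)\int u_iu_kK(u)\,du,$$
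$$\hat s_n^2=\frac{\sum_{i\le n}w_i^2\,[m(Y_i)-\hat r_n^\ell(x)]^2}{\big(\sum_{i\le n}w_i\big)^2}.$$

\begin{coro}\label{cor}
Assume H1--H5. Let $K$ be symmetric with $\int\|u\|^2K(u)du<\infty$, and let $f,\varphi$ be twice differentiable with bounded second derivatives. Let $N_n$ be any random integers with $N_n/n\to1$ in probability.
\begin{description}
\item[(a)] If $nh_n^{d+4}=O(1)$ and $\nu(d(1-\ell)+2)<1$, then
$$\sqrt{n\hat h_n^d}\,\big[\hat r_{N_n}^\ell(x)-r(x)-B_n\big]\stackrel{\mathcal L}{\to}\mathcal N(0,\Sigma^2),\qquad B_n=\hat h_n^2\,\frac{\beta_{d(1-\ell)+2}}{\beta_{d(1-\ell)}}\,b(x).$$
\item[(b)] If $nh_n^{d+4}\to0$, the same convergence holds with $B_n=0$. If also $V(x)>0$, then $[\hat r^\ell_{N_n}(x)-r(x)]/\hat s_{N_n}\stackrel{\mathcal L}{\to}\mathcal N(0,1)$.
\end{description}
\end{coro}

Taking $\hat h_n=h_n$ and $N_n=n$ recovers Theorem 1 and Corollary 1 of \cite{Amiri13}. The condition $nh_n^{d+4}=O(1)$ is absent from that theorem. It is needed in general, because $B_n$ matches the bias only up to $o(h_n^2)$. For larger bandwidths one should centre at $\mathcal B_n$, as in Theorem~\ref{th1}.

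The next result shows that H5 is sharp.

\begin{thrm}\label{th2}
Let $h_n=n^{-\nu}$ with $0<\nu<1/d$, let $K$ satisfy H1, and let $0<\delta\le1/2$. In each case below there are observations and bandwidths for which H1--H4 hold, $r\equiv0$, $\Sigma>0$, $\hat h_n/h_n\to1$ surely, and the listed properties hold.
\begin{description}
\item[(a)] Let $K$ be regular of order 1, and let $v_j\to\infty$ with $1\le v_j^2\le2^jh_{2^j}^d$. The observations are i.i.d., $A_jv_j\le\delta$, $T_j\le v_j$, and $\limsup_nP(\hat r_n^\ell(x)>0)>1/2$.
\item[(b)] Let $K$ be regular of order 2. The observations are stationary and $3$-dependent, $\hat h_n$ is $\F_{n-1}$-measurable, $\limsup_jQ_j\le\delta$ a.s., and $\limsup_nP(\hat r_n^\ell(x)>0)>1/2$.
\item[(c)] Let $K$ be the indicator of $[-1/2,1/2]^d$, and let $\ell=0$. The observations are i.i.d., $\hat h_n$ is nonincreasing, and $\sqrt{n\hat h_n^d}\,\hat r_n^0(x)\to\infty$ in probability along a subsequence.
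\end{description}
\end{thrm}

In all three cases $\mathcal B_n=0$, so the conclusion of Theorem~\ref{th1} fails. The upper bound on $v_j$ in (a) is natural, since perturbations $c_n=o((nh_n^d)^{-1/2})$ are negligible term by term.

\medskip
The proof of Theorem~\ref{th1} starts from the following decomposition. Put $\varepsilon_i=m(Y_i)-r(x)$ and, for $c\in\R$,
$$w_i(c)=(h_ie^c)^{-d\ell}K\Big(\frac{x-X_i}{h_ie^c}\Big),\quad \zeta_i(c)=w_i(c)\varepsilon_i-\mu(h_ie^c),\quad\zeta_i^0(c)=w_i(c)-\mu_0(h_ie^c).$$
The last two are centred for fixed $c$. Let $S_n=\sum_{i\le n}\zeta_i(c_i)$, $S_n^0=\sum_{i\le n}\zeta_i^0(c_i)$ and $\Lambda_n=\sum_{i\le n}\mu_0(\hat h_i)$. When $\Lambda_n$ and $\Lambda_n+S_n^0$ are positive,
\begin{equation}\label{dec}
\hat r_n^\ell(x)-r(x)-\mathcal B_n=\frac{S_n-\mathcal B_nS_n^0}{\Lambda_n+S_n^0}.
\end{equation}

Let $L=K$ under H5(i), and $L(u)=(1+\|u\|)^{-d-\epsilon_0}$ otherwise. Set
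$$g_i=h_i^{-d\ell}(1+|m(Y_i)|)\,L\Big(\frac{x-X_i}{h_i}\Big),\qquad e_i=g_i+\E g_i .$$
We call $(\xi_i)$ \emph{admissible} if each $\xi_i$ is a centred Borel function of $(X_i,Y_i)$ with $|\xi_i|\le e_i$. The sequences $\zeta(0)$ and $\zeta^0(0)$ are constant multiples of admissible sequences. If $K$ is regular of order 1 (respectively 2), the same is true of $\zeta(c)$, $\zeta^0(c)$ and their first (respectively first two) derivatives in $c$. For $|c|\le R$ the multiple is a constant $C_R$. We write derivatives in $c$ with dots.

Put $\sigma_n^2=nh_n^{d(1-2\ell)}$ and $s_j=\sigma_{2^j}$. Since $\sigma_n^2$ is regularly varying with index $\gamma_2>0$,
\begin{equation}\label{geo}
\sum_{2^j\le n}s_j^k\le C\sigma_n^k\qquad(k=1,2).
\end{equation}
In particular, bounds $o(s_j^k)$ on the blocks add up to $o(\sigma_n^k)$.

We use Bochner's lemma in the following form. Let $G$ be bounded and integrable with $\|u\|^dG(u)\to0$, and let $\psi$ be integrable. As $h\to0$, the quantity $h^{-d}\int G((x-u)/h)\psi(u)du$ is bounded if $\psi$ is bounded near $x$. It tends to $\psi(x)\int G$ if $\psi$ is continuous at $x$.

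Let $\eta=1$ under H4(i) and $\eta=0$ under H4(ii), and set $\kappa=1-(4-2\eta)/p$. By H4, $2/\rho<\kappa\le1-2/p$. Fix $\theta\in(2/\rho,\kappa)$. When working on the block $I_j=(2^j,2^{j+1}]$, we write
$$N=2^j,\qquad h=h_N,\qquad s=s_j,\qquad q=\lceil h^{-d\theta}\rceil .$$
We take $j\ge j_0$, with $j_0$ so large that $h\le1$ and $q\le N$. Cut $I_j$ at points $N=t_0<\dots<t_{\bar k}=2N$ into intervals $J_k=(t_{k-1},t_k]$ of length $q$, the last possibly shorter. For an admissible $\xi$ define
$$U_k=\sum_{i\in J_k}e_i,\qquad P_k=U_k^2-\sum_{i\in J_k}e_i^2,$$
$$Z_k=\sum_{t_k<i\le2N}\E(\xi_i\mid\F_{t_k}),\qquad D_k=\sum_{i\in J_k}\xi_i+Z_k-Z_{k-1}.$$
The $D_k$ are martingale differences for $(\F_{t_k})$. This is Gordin's decomposition \cite{Gordin}, applied to blocks. With $M_k=D_1+\dots+D_k$, and with $t_k$ the last division point not exceeding $t$,
\begin{equation}\label{gordin}
\sum_{N<i\le t}\xi_i=Z_0+M_k+R_t,\qquad R_t=-Z_k+\sum_{t_k<i\le t}\xi_i .
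\end{equation}
The four lemmas below assume H1--H4. Their bounds are uniform over admissible sequences, and $o(\cdot)$ refers to $j\to\infty$.

\begin{lmm}\label{l1}
\begin{description}
\item[(a)] $\sum_k\E U_k^2\le Cs^2$, $\ \sum_k\E P_k=o(s^2)$, $\ \sum_{i\in I_j}\E e_i^p=o(s^p)$, and $\E\max_kU_k^2=o(s^2)$.
\item[(b)] $\sum_k\E Z_k^2=o(s^2)$, $\ \sum_k\E D_k^2\le Cs^2$, and $\E\max_{t\in I_j}\big|\sum_{N<i\le t}\xi_i\big|^2\le Cs^2$.
\end{description}
\end{lmm}

\noindent\emph{Proof.} (a) On $I_j$ we have $h_i\asymp h$. Write $L_i=L((x-X_i)/h_i)$ and $y_i=1+|m(Y_i)|$. Bochner's lemma, H4 and H3(ii) give
$$\E y_iL_i+\E y_i^2L_i^2\le Ch^d,\qquad \E y_i^pL_i^2\le Ch^{d\eta},\qquad \E L_iL_{i'}\le Ch^{2d}\quad(i\ne i').$$
By H\"older's inequality,
$$\E y_iL_iy_{i'}L_{i'}\le(\E y_i^pL_i^2)^{1/p}(\E y_{i'}^pL_{i'}^2)^{1/p}(\E L_iL_{i'})^{1-2/p}\le Ch^{d(1+\kappa)}.$$
Therefore, for $i\ne i'$ in $I_j$,
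\begin{equation}\label{mom}
\E e_i^2\le C\frac{s^2}N,\qquad \E e_ie_{i'}\le Ch^{d\kappa}\frac{s^2}N,\qquad \|e_i\|_p^2\le Ch^{d(2\eta/p-1)}\frac{s^2}N .
\end{equation}
Since $qh^{d\kappa}\to0$, the first two claims follow. Next, $\sum_i\E e_i^p\le Cs^pNh^{d\eta}(Nh^d)^{-p/2}$, which is $o(s^p)$ by H2 if $\eta=1$ and by H4(ii) if $\eta=0$. Finally $U_k^2\le\max_ie_i^2+2P_k$, and $\E\max_ie_i^2\le(\sum_i\E e_i^p)^{2/p}$.

(b) McLeish's inequality \cite[Lemma 2.1]{McLeish} states that
$$\|\E(\xi_{t+l}\mid\F_t)\|_2\le5\,\alpha(l)^{1/2-1/p}\|\xi_{t+l}\|_p .$$
Put $\bar\rho=\rho(1/2-1/p)>1$ and $q'=\lceil h^{-2d/\rho}\rceil$. Bound the first $q'$ terms of $Z_k$ by the conditional expectation of the sum of the $e_i$, and the others by McLeish's inequality. By (\ref{mom}),
$$\E Z_k^2\le C\frac{s^2}N\Big(q'+q'^2h^{d\kappa}+q'^{\,2-2\bar\rho}h^{d(2\eta/p-1)}\Big)\le C\frac{s^2q'}N\Big(1+h^{d(\kappa-2/\rho)}\Big)\le C\frac{s^2q'}N .$$
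There are $O(N/q)$ values of $k$, and $q'/q\to0$. This proves the first claim. The second follows from (a), and the third from (\ref{gordin}) and Doob's inequality. \hfill$\square$

\begin{lmm}\label{l2}
Let $\xi$ be a constant multiple of an admissible sequence, with $\E\xi_i^2=(v+o(1))\,\sigma_i^2/i$. Then, for all $t,\tau>0$,
$$\frac1{\sigma_n^2}\sum_{i\le nt}\xi_i^2\stackrel P\to\frac{v\,t^{\gamma_2}}{\gamma_2},\qquad \Big(\frac1{\sigma_n}\sum_{i\le nt}\xi_i\Big)_t\stackrel{\mathcal L}\to\Big(\sqrt{v/\gamma_2}\;W(t^{\gamma_2})\Big)_t\ \text{ in }D[0,\tau].$$
\end{lmm}

\noindent\emph{Proof.} We may suppose $\xi$ admissible. On $I_j$ put $y_i=\xi_i^2\1\{e_i\le\epsilon s\}$. The sequence $(y_i-\E y_i)/(3\epsilon s)$ is admissible. By Lemma~\ref{l1}, uniformly in $t\in I_j$,
$$\E\Big|\sum_{N<i\le t}(\xi_i^2-\E\xi_i^2)\Big|\le C\epsilon s^2+2(\epsilon s)^{2-p}\sum_{i\in I_j}\E e_i^p=C\epsilon s^2+o(s^2).$$
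The first claim now follows from (\ref{geo}) and Karamata's theorem.

Concatenate the differences $D_k$ of all the blocks $j\ge j_0$. This gives a martingale indexed by the division points, which we keep constant between them. By Lemma~\ref{l1} and the Cauchy--Schwarz inequality, on each block
$$\E\max_k(|Z_k|+U_k+|D_k|)=o(s),\qquad \E\sum_k\Big|D_k^2-\sum_{i\in J_k}\xi_i^2\Big|+\E\max_kU_k^2=o(s^2).$$
Now sum over the blocks, using (\ref{geo}) and (\ref{gordin}). Up to time $n\tau$ we obtain three facts:
\begin{itemize}
\item the martingale is uniformly within $o_P(\sigma_n)$ of the partial sums of $\xi$;
\item its largest jump has mean $o(\sigma_n)$;
\item its quadratic variation is uniformly within $o_P(\sigma_n^2)$ of the partial sums of $\xi^2$.
\end{itemize}
Martingales whose largest jump tends to zero in mean, and whose quadratic variations converge in probability to a continuous deterministic function $a(t)$, converge in law to $W(a(t))$ \cite[Theorem 7.1.4]{EK}. This proves the second claim. \hfill$\square$

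\medskip
The next lemma is the key to arbitrary rules. For $H\subset I_j$, let $\mathrm n(H)$ be the number of maximal runs of consecutive integers in $H$. For $\lambda>0$ define
$$\Theta_\lambda(\xi)=\max_{H\subset I_j}\Big(\Big|\sum_{i\in H}\xi_i\Big|-\lambda\,\mathrm n(H)\Big).$$
This is a form of the truncated variation of \L ochowski \cite{Loch}. For the martingale part we use the stopping argument behind the jump inequalities of L\'epingle \cite{Lep} and Pisier and Xu \cite{PX}.

\begin{lmm}\label{l3}
For every admissible $\xi$ and every $\lambda>0$, $\ \E\,\Theta_\lambda(\xi)\le Cs^2/\lambda$.
\end{lmm}

\noindent\emph{Proof.} We approximate each of the paths $M$ and $R$ in (\ref{gordin}) within $\lambda/4$.

Let $k_0=0$, and let $k_{l+1}$ be the first $k>k_l$ with $|M_k-M_{k_l}|>\lambda/4$. Put $M'_k=M_{k_l}$ for $k_l\le k<k_{l+1}$. Then $|M-M'|\le\lambda/4$. Every jump of $M'$ exceeds $\lambda/4$ in size, so the total variation of $M'$ is at most $4/\lambda$ times the sum of its squared jumps. By optional stopping, its mean is at most $4\E M_{\bar k}^2/\lambda$.

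Put $\bar U_k=|Z_k|+U_{k+1}$, with $U_{\bar k+1}=0$. Consider the piece of $R$ on which the last division point is $t_k$, extended by zero. It is bounded by $\bar U_k$ and has total variation at most $2\bar U_k$. Let $R'$ be the sum of the pieces for which $\bar U_k>\lambda/4$. Then $|R-R'|\le\lambda/4$, and the total variation of $R'$ is at most $8\lambda^{-1}\sum_k\bar U_k^2$.

By (\ref{gordin}), the sum of the $\xi_i$ over a run $(t',t]$ is at most, in absolute value, $\lambda$ plus the variation of $M'+R'$ on $[t',t]$. So $\Theta_\lambda(\xi)$ is at most the total variation of $M'+R'$. Lemma~\ref{l1} completes the proof. \hfill$\square$

\medskip
We can now measure the effect of random bandwidths on one block. Put
$$\Delta_j(u)=\max_{t\in I_j}\Big|\sum_{N<i\le t}\big[\zeta_i(c_i)-\zeta_i(u)\big]\Big|.$$
Differentiation in the bandwidth is used for a single random bandwidth in \cite{MS}. In part (b), freezing the parameter in a martingale decomposition is an idea borrowed from adaptive Monte Carlo \cite{AM}.

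\begin{lmm}\label{l4}
The following bounds hold, and they also hold with $\zeta^0$ in place of $\zeta$.
\begin{description}
\item[(a)] Let $K$ be regular of order 1. For arbitrary random $c_i$, and for $0<a\le R$ and $v\ge0$,
$$\E\big[\Delta_j(0)\,\1\{A_j\le a,\ T_j\le v\}\big]\le C_R\sqrt{a(a+v)}\;s .$$
\item[(b)] Let $K$ be regular of order 2 and let $(c_i)$ be adapted. Let $u$ be $\F_N$-measurable with $|u|\le R$. For $a,a'>0$,
$$\E\Big[\Delta_j(u)\,\1\Big\{A_j\le R,\ \max_{N\le i\le2N}|c_i-u|\le a,\ Q_j\le a'\Big\}\Big]\le C_R(a+a')\,s .$$
\end{description}
\end{lmm}

\noindent\emph{Proof.} (a) Fix $t\in I_j$. Let $H_y=\{N<i\le t:c_i>y\}$ for $y>0$, and $H_y=\{N<i\le t:c_i<y\}$ for $y<0$. On the event considered,
$$\sum_{N<i\le t}[\zeta_i(c_i)-\zeta_i(0)]=\int_{-a}^a\mathrm{sign}(y)\sum_{i\in H_y}\dot\zeta_i(y)\,dy .$$
Each run of $H_y$ after the first begins at an index $i$ for which $y$ lies between $c_{i-1}$ and $c_i$. Hence $\int_{-a}^a\mathrm n(H_y)\,dy\le2a+v$, and so
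$$\Delta_j(0)\le\int_{-a}^a\Theta_\lambda(\dot\zeta(y))\,dy+\lambda(2a+v).$$
The right side does not involve the $c_i$. By Lemma~\ref{l3} its mean is at most $C_Ras^2/\lambda+\lambda(2a+v)$. Choose $\lambda^2=as^2/(2a+v)$.

(b) Replace each $c_i$, $N\le i\le2N$, by the nearest point of $[u-a,u+a]\cap[-R,R]$. This keeps the sequence adapted and changes nothing on the event considered.

Let $Z_k(c)$ and $D_k(c)$ be the variables attached to $\zeta(c)$, computed with regular conditional distributions. Define $\dot Z_k(c)$ and $\ddot Z_k(c)$ in the same way from $\dot\zeta(c)$ and $\ddot\zeta(c)$. By Fubini's theorem, $Z_k(\cdot)$ is Lipschitz on $[-R,R]$ with constant
$$Z_k^*=|\dot Z_k(0)|+\int_{-R}^R|\ddot Z_k(y)|\,dy .$$
Also $\zeta_i(\cdot)$ is Lipschitz there with constant $C_Re_i$. Put $G^2=\sum_kU_k^2+\sum_kZ_k^{*2}$. By Lemma~\ref{l1}, $\E G^2\le C_Rs^2$.

Write $\bar c_k=c_{t_k}$. If $t_k$ is the last division point not exceeding $t$, then
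\begin{align*}
\sum_{N<i\le t}[\zeta_i(c_i)-\zeta_i(u)]
={}&\sum_{l=1}^k\big[D_l(\bar c_{l-1})-D_l(u)\big]\\
&+\sum_{l=1}^k\Big\{\sum_{i\in J_l}\big[\zeta_i(c_i)-\zeta_i(\bar c_{l-1})\big]+Z_l(\bar c_l)-Z_l(\bar c_{l-1})\Big\}\\
&+\big[Z_0(\bar c_0)-Z_0(u)\big]-\big[Z_k(\bar c_k)-Z_k(u)\big]+\sum_{t_k<i\le t}[\zeta_i(c_i)-\zeta_i(u)].
\end{align*}
Both $\bar c_{l-1}$ and $u$ are $\F_{t_{l-1}}$-measurable. Approximating them by variables with finitely many values shows that the first line is a martingale. Its increments are at most $C_Ra(U_l+Z_l^*+Z_{l-1}^*)$ in size. By Doob's inequality, the maximum of its absolute value has mean at most $C_Ras$.

Let $o_l=\max_{i\in J_l}|c_i-\bar c_{l-1}|$. Then $\sum_lo_l^2\le Q_j^2$, so the second line is at most $C_R\sum_lo_l(U_l+Z_l^*)\le C_RQ_jG$ in size. The third line is at most $C_RaG$. Adding the three bounds proves (b). \hfill$\square$

\section{Proofs of the main results}\label{s3}

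\noindent\emph{Proof of Theorem~\ref{th1}.} Fix $\tau\ge\max(1,t_2)$. In every case of H5,
\begin{equation}\label{slow}
\sup_i|c_i|<\infty\ \text{ a.s.},\qquad \max_{\delta n\le i\le2\tau n}|c_i-c_n|\stackrel P\to0\quad\text{for each }\delta\in(0,1).
\end{equation}
Indeed, the maximum is at most the sum of $2A_j$, or of $Q_j$, over a bounded number of blocks whose indices tend to infinity.

Let $\Omega_R$ be the event that the supremum in H5 is at most $R$, or the whole space under H5(i). Then $P(\Omega_R)\to1$ as $R\to\infty$, and $|c_i|\le R$ on $\Omega_R$. Apply Lemma~\ref{l4}(a) with $a=R/v_j$ and $v=Rv_j$, or Lemma~\ref{l4}(b) with $u=0$ and $a=a'=R$. This gives $\E\Delta_j(0)\1_{\Omega_R}\le C_Rs_j$. By Lemma~\ref{l1}(b) and (\ref{geo}),
\begin{equation}\label{max}
\E\Big[\max_{t\le n}\big(|S_t|+|S_t^0|\big)\1_{\Omega_R}\Big]\le C_R\,\sigma_n .
\end{equation}

Put $\hat\sigma_n^2=n\hat h_n^{d(1-2\ell)}=e^{c_nd(1-2\ell)}\sigma_n^2$ and $\Gamma^2=\gamma_2^{-1}f(x)V(x)\int K^2$. The main step is to prove that
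\begin{equation}\label{num}
\big(S_{\lfloor nt\rfloor}/\hat\sigma_n\big)_t\stackrel{\mathcal L}\to\big(\Gamma\,W(t^{\gamma_2})\big)_t\quad\text{in }D[0,\tau].
\end{equation}
For fixed $u$, Bochner's lemma gives
\begin{equation}\label{var}
\E\zeta_i(u)^2=\big(e^{ud(1-2\ell)}\gamma_2\Gamma^2+o(1)\big)\,\sigma_i^2/i .
\end{equation}
Under H5(i), (\ref{num}) is therefore Lemma~\ref{l2}.

\smallskip
Assume H5(ii). For $0<\epsilon\le R$, Lemma~\ref{l4}(a) with $a=\epsilon/v_j$ and $v=Rv_j$ gives
$$\E\big[\Delta_j(0)\1_{\Omega_R}\1\{A_jv_j\le\epsilon\}\big]\le C_R\sqrt\epsilon\,s_j .$$
Thus $\Delta_j(0)/s_j\to0$ in probability. On $\Omega_R$, the blocks with $2^j\le\delta n$ contribute at most $C_R\delta^{\gamma_2/2}\sigma_n$ to the mean of $\sum_j\Delta_j(0)$, for large $n$. The number of remaining blocks up to time $n\tau$ is bounded. Letting $n\to\infty$, then $\delta\to0$, then $R\to\infty$, we get
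$$\max_{t\le n\tau}\Big|S_t-\sum_{i\le t}\zeta_i(0)\Big|=o_P(\sigma_n).$$
Since $c_n\to0$ in probability, Lemma~\ref{l2} yields (\ref{num}).

\smallskip
Assume H5(iii). Fix $R$ and $\delta,\epsilon\in(0,1)$, and a finite $\epsilon$-dense set $\mathcal G\subset[-R,R]$. Let $n_1$ be the power of two in $(\delta n/2,\delta n]$. Let $u_n$ be the point of $\mathcal G$ nearest to $c_{n_1/2}$. For $u\in\mathcal G$ put
$$\Pi_n^u(t)=e^{-ud(1-2\ell)/2}\,\sigma_n^{-1}\sum_{n_1<i\le nt}\zeta_i(u).$$
Let $\Omega_{R,n}$ be the part of $\Omega_R$ on which $|c_i-u_n|\le2\epsilon$ for $n_1\le i\le2n\tau$, and $Q_j\le\epsilon$ for $n_1\le2^j\le n\tau$. By (\ref{slow}) and H5(iii), $P(\Omega_R\setminus\Omega_{R,n})\to0$. For large $n$,
\begin{equation}\label{app}
\E\Big[\sup_{t\le\tau}\big|S_{\lfloor nt\rfloor}/\hat\sigma_n-\Pi_n^{u_n}(t)\big|\,\1_{\Omega_{R,n}}\Big]\le C_{R,\tau}\big(\delta^{\gamma_2/2}+\epsilon\big).
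\end{equation}
Here (\ref{max}) controls both the change from $c_n$ to $u_n$ in the normalization and the terms with $i\le n_1$. Lemma~\ref{l4}(b), with $u=u_n$, controls the remaining terms.

Let $F$ be a bounded Lipschitz function on $D[0,\tau]$. The variable $u_n$ is $\F_{n_1/2}$-measurable, while $\Pi_n^u$ depends only on observations after time $n_1$. The covariance inequality $|\mathrm{Cov}(\xi,\xi')|\le4\alpha\|\xi\|_\infty\|\xi'\|_\infty$ for bounded variables gives
$$\E F(\Pi_n^{u_n})=\sum_{u\in\mathcal G}P(u_n=u)\,\E F(\Pi_n^u)+O\big(\alpha(n_1/2)\big).$$
By (\ref{var}), Lemma~\ref{l2} and Lemma~\ref{l1}(b), each $\E F(\Pi_n^u)$ is within $C_{R,F}\,\delta^{\gamma_2/2}+o(1)$ of $\E F(\Gamma W(\cdot^{\gamma_2}))$. Combine this with (\ref{app}). Letting $n\to\infty$, then $\delta,\epsilon\to0$, then $R\to\infty$, proves (\ref{num}).

\smallskip
It remains to treat the other terms of (\ref{dec}). Suppose that $\nu k<1$ and $\psi(h)=h^k(\psi_0+o(1))$ as $h\to0$. Then
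\begin{equation}\label{avg}
\sup_{t\le\tau}\Big|\frac1{n\hat h_n^k}\sum_{i\le nt}\psi(\hat h_i)-\psi_0\,\beta_k\,t^{1-\nu k}\Big|\stackrel P\to0 .
\end{equation}
Indeed, on $\Omega_R$ the indices $i\le\delta n$ contribute at most $C_R\delta^{1-\nu k}+o(1)$. For the other indices, (\ref{slow}) gives $\hat h_i/\hat h_n=(h_i/h_n)(1+o_P(1))$ uniformly, and Karamata's theorem applies.

By Bochner's lemma, $\mu_0(h)=h^{d(1-\ell)}(f(x)+o(1))$ and $\mu(h)=o(h^{d(1-\ell)})$. Moreover $\sigma_n=o(nh_n^{d(1-\ell)})$. By (\ref{max}) and (\ref{avg}), uniformly on $[t_1,t_2]$ and in probability,
\begin{equation}\label{den}
\frac{\Lambda_{\lfloor nt\rfloor}+S^0_{\lfloor nt\rfloor}}{n\hat h_n^{d(1-\ell)}}\to\frac{f(x)\,t^{\gamma_1}}{\gamma_1},\qquad \frac{\mathcal B_{\lfloor nt\rfloor}S^0_{\lfloor nt\rfloor}}{\hat\sigma_n}\to0 .
\end{equation}
Insert (\ref{num}) and (\ref{den}) in (\ref{dec}). Since $\gamma_1\Gamma/f(x)=\Sigma$, the theorem follows. \hfill$\square$

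\bigskip
\noindent\emph{Proof of Corollary~\ref{cor}.} The limit in Theorem~\ref{th1} is continuous at $t=1$. Hence
$$\sqrt{n\hat h_n^d}\,\big[\hat r^\ell_{N_n}(x)-r(x)-\mathcal B_{N_n}\big]\stackrel{\mathcal L}\to\mathcal N(0,\Sigma^2).$$
Apply Taylor's formula to $\varphi-r(x)f$, and use the symmetry of $K$ and dominated convergence. This gives $\mu(h)=h^{d(1-\ell)+2}(f(x)b(x)+o(1))$. In case (a), (\ref{avg}) gives $\mathcal B_{N_n}=B_n+o_P(\hat h_n^2)$, which suffices.

In case (b), note that $h_i^{d(1-\ell)+2}=(ih_i^{d+4})^{1/2}\sigma_i/i$. Thus $\sum_{i\le2n}|\mu(\hat h_i)|=o(\sigma_n)$ a.s., and $\mathcal B_{N_n}$ is negligible.

For the last claim, let $u$ be the point of $\mathcal G$ nearest to $c_n$, or $u=0$ under H5(i). On $\Omega_R$,
$$|w_i\varepsilon_i-\zeta_i(u)|\le C_R\big(|c_i-u|\,e_i+\E g_i\big).$$
Also $\sum_{i\le n}\E e_i^2\le C\sigma_n^2$ and $\sum_{i\le n}(\E g_i)^2=o(\sigma_n^2)$. Split the indices at $\delta n$ and use (\ref{slow}). The Euclidean distance between $(w_i\varepsilon_i)_{i\le nt}$ and $(\zeta_i(u))_{i\le nt}$ then has mean at most $C_{R,t}(\epsilon+\delta^{\gamma_2/2})\sigma_n$ on a subset of $\Omega_R$ of probability $P(\Omega_R)-o(1)$.

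Lemma~\ref{l2} applies to each of the finitely many points of $\mathcal G$. Letting $\epsilon,\delta\to0$ and then $R\to\infty$, we get $\hat\sigma_n^{-2}\sum_{i\le nt}w_i^2\varepsilon_i^2\to\Gamma^2t^{\gamma_2}$ in probability. By monotonicity in $t$, the sum up to $N_n$ has limit $\Gamma^2$. Since $\sum_{i\le2n}w_i^2=O_P(\sigma_n^2)$ and $\hat r^\ell_{N_n}(x)\to r(x)$ in probability, we may replace $\varepsilon_i$ by $m(Y_i)-\hat r^\ell_{N_n}(x)$. With (\ref{den}), this gives $n\hat h_n^d\hat s_{N_n}^2\to\Sigma^2$ in probability. \hfill$\square$

\bigskip
\noindent\emph{Proof of Theorem~\ref{th2}.} In (a) and (b), $X_i$ is Gaussian and $c_i\in\{0,a_i\}$, for a deterministic sequence $a_i\to0$ of positive numbers. Put $\chi_i=w_i(a_i)-w_i(0)$.

The function $K_1-d\ell K$ does not vanish almost everywhere. Otherwise $e^{-cd\ell}K(e^{-c}\cdot)=K$ a.e.\ for every $c$. Integrating this identity and its square would give both $\ell=1$ and $\ell=1/2$. So we can fix $M$ such that $K_1-d\ell K$ is not a.e.\ zero on the ball of radius $M$. Fatou's lemma and the bound on $K_1$ give, for $k\in\{1,2,4\}$ and large $i$,
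\begin{equation}\label{chi}
C^{-1}a_i^kh_i^{d-kd\ell}\le\E|\chi_i|^k\1\{\|x-X_i\|\le Mh_i\}\le\E|\chi_i|^k\le Ca_i^kh_i^{d-kd\ell}.
\end{equation}
Since $r\equiv0$, the numerator of $\hat r_n^\ell(x)$ equals
$$\sum_{i\le n}\zeta_i(0)+G_n,\qquad G_n=\sum_{i\le n}\chi_i\,m(Y_i)\1\{c_i=a_i\}.$$
The first term, divided by $\sigma_n$, tends to $\mathcal N(0,\Gamma^2)$. The estimator is positive whenever its numerator is. It thus suffices to find $\epsilon>0$ such that $P(G_n\ge\epsilon\sigma_n)\to1$ along a subsequence.

\smallskip
(a) Take all the $X_i$ and $Y_i$ independent and standard normal, with $m(y)=y$. For large $j$, cut $\{2^j<i<2^{j+1}\}$ into $k_j=\lfloor v_j^2\rfloor$ intervals $J$ of comparable lengths. On them put $a_i=a=\delta/v_j$ and $G_J=\sum_{i\in J}\chi_iY_i$. Set $c_i=a$ on the intervals with $G_J>0$, and $c_i=0$ at all other indices. Then $A_jv_j\le\delta$ and $T_j\le2k_ja\le v_j$.

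By (\ref{chi}), $\E G_J^2\asymp a^2s_j^2/k_j$. Since $|J|h_{2^j}^d$ is bounded below, also $\E G_J^4\le C(\E G_J^2)^2$. H\"older's inequality and symmetry give $\E G_J^+\ge C^{-1}as_j/\sqrt{k_j}$. So $\sum_JG_J^+$ has mean at least $C^{-1}\delta s_j$ and variance at most $Ca^2s_j^2=o(s_j^2)$. Earlier blocks contribute nonnegative amounts to $G_n$. The claim follows along $n=2^{j+1}$.

\smallskip
(b) Let $z_i$ be independent standard normal vectors in $\R^d$. Take $X_i=z_i+z_{i-2}$, $Y_i=X_{i+1}$, and let $m(y)=y^{(1)}$ be the first coordinate. Then $X_i$ is independent of $(X_{i-1},X_{i+1})$, and $\E(X_{i+1}\mid X_{i-1})=X_{i-1}/2$. In particular $r\equiv0$, and H3--H4 hold. For $\delta'>0$ put
$$a_i=\delta'(ih_i^d)^{-1/2},\qquad c_i=a_i\,\1\big\{\|x-X_i\|\le Mh_i,\ \chi_iX_{i-1}^{(1)}>0\big\}.$$
This is a function of $(X_{i-1},Y_{i-1})$.

We have $Q_j^2\le4\sum a_i^2\1\{\|x-X_i\|\le Mh_i\}$, where the sum is over the $j$th block. This bound has mean at most $C\delta'^2$ and variance $O(2^{-j(1-\nu d)})$. By the Borel--Cantelli lemma, $\limsup_jQ_j\le\delta$ a.s.\ when $\delta'$ is small.

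Conditioning on $X_i$ shows that the $i$th term of $G_n$ has mean
$$\tfrac12\,\E\big(X_0^{(1)}\big)^+\;\E|\chi_i|\1\{\|x-X_i\|\le Mh_i\}.$$
By (\ref{chi}) this is at least $C^{-1}\delta'\sigma_i/i$ for large $i$. Hence $\E G_n\ge C^{-1}\delta'\sigma_n$ for large $n$. The terms of $G_n$ are $4$-dependent, so $\mathrm{Var}\,G_n\le C\sum_{i\le n}a_i^2\sigma_i^2/i=o(\sigma_n^2)$. The claim follows.

\smallskip
(c) Let $\mathbb W$ be the isonormal Gaussian process on $L^2([0,1]^2)$. For a nonincreasing $\psi:[0,1]\to[0,1]$, let $\mathbb W(\psi)$ be its value at the indicator of the region under the graph of $\psi$. Dudley \cite{Dudley} proved that $\mathbb W$ has no bounded version on these regions, the lower layers of the square. Thus $\E\max_{\psi\in\Psi}\mathbb W(\psi)$ is unbounded over finite families $\Psi$. Each such maximum has variance at most $1$, by the Gaussian Poincar\'e inequality. So it exceeds any given level with probability as close to $1$ as we wish, for a suitable $\Psi$.

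Take $x=0$, $X_i$ uniform on $[-1/2,1/2]^d$ and $Y_i$ standard normal, all independent, with $m(y)=y$. The variables $\pi_i=\|2X_i\|_\infty^d$ are uniform on $[0,1]$, and $w_i=\1\{\pi_i\le\hat h_i^d\}$. Fix $k\ge1$, put $n'=\lfloor(1+1/k)n\rfloor$, and define
$$b_i(\psi)=h_{n'}^d+(h_n^d-h_{n'}^d)\,\psi\Big(\frac{i-n}{n'-n}\Big),\qquad G_n(\psi)=\sum_{n<i\le n'}Y_i\,\1\{h_{n'}^d<\pi_i\le b_i(\psi)\}.$$
By Lindeberg's theorem, the finite-dimensional laws of $G_n(\psi)/\sqrt{nh_n^d}$ converge to those of $\theta_k\mathbb W(\psi)$, where $\theta_k^2=k^{-1}(1-(1+1/k)^{-\nu d})>0$. We can therefore choose, inductively, finite families $\Psi_k$ and integers $n_k>n'_{k-1}$ such that
$$n_kh_{n_k}^d\ge(n_{k-1}')^2,\qquad P\Big(\max_{\psi\in\Psi_k}G_{n_k}(\psi)>k\sqrt{n_kh_{n_k}^d}\Big)>1-\frac1k .$$
On $(n_k,n_k']$ set $\hat h_i^d=b_i(\psi)$, with $\psi\in\Psi_k$ attaining the maximum. Elsewhere set $\hat h_i=h_i$. This sequence is nonincreasing, and $|c_i|\le\nu\ln(1+1/k)$ on $(n_k,n_k']$.

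At time $n_k'$, the numerator of the estimator is the sum of three terms:
\begin{itemize}
\item the maximum above;
\item the contribution of the indices $i\le n'_{k-1}$, which is $O_P(n'_{k-1})$;
\item a centred sum with deterministic thresholds, whose variance is $O(n_kh_{n_k}^d)$.
\end{itemize}
The denominator is $O_P(n_kh_{n_k}^d)$. Hence $\sqrt{n\hat h_n^d}\,\hat r_n^0(x)\to\infty$ in probability along $n=n_k'$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{AL} Ahmad, I. and Lin, P.E. (1976). Nonparametric sequential estimation of a multiple regression function. \emph{Bull. Math. Statist.} 17, 63--75.
\bibitem{Amiri12} Amiri, A. (2012). Recursive regression estimators with application to nonparametric prediction. \emph{J. Nonparametr. Stat.} 24, 169--186.
\bibitem{Amiri13} Amiri, A. (2013). Asymptotic normality of recursive estimators under strong mixing conditions. \emph{Stat. Inference Stoch. Process.} 16, 81--96. Our comments refer to arXiv:1211.5767.
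\bibitem{ACT} Amiri, A., Crambes, C. and Thiam, B. (2014). Recursive estimation of nonparametric regression with functional covariate. \emph{Comput. Statist. Data Anal.} 69, 154--172.
\bibitem{AM} Andrieu, C. and Moulines, \'E. (2006). On the ergodicity properties of some adaptive MCMC algorithms. \emph{Ann. Appl. Probab.} 16, 1462--1505.
\bibitem{BGT} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.
\bibitem{BF} Boente, G. and Fraiman, R. (1995). Asymptotic distribution of data-driven smoothers in density and regression estimation under dependence. \emph{Canad. J. Statist.} 23, 383--397.
\bibitem{CM} Comte, F. and Marie, N. (2019). Bandwidth selection for the Wolverton--Wagner estimator. arXiv:1902.00734.
\bibitem{DW} Devroye, L. and Wagner, T.J. (1980). On the $L^1$ convergence of kernel estimators of regression functions with applications in discrimination. \emph{Z. Wahrsch. Verw. Gebiete} 51, 15--25.
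\bibitem{Dudley} Dudley, R.M. (1979). Lower layers in $\R^2$ and convex sets in $\R^3$ are not GB classes. In \emph{Probability in Banach Spaces II}, Lecture Notes in Math. 709, Springer, 97--102.
\bibitem{EMR} El Machkouri, M. and Reding, L. (2021). On a class of recursive estimators for spatially dependent observations. \emph{Electron. J. Statist.} 15, 4580--4624.
\bibitem{EK} Ethier, S.N. and Kurtz, T.G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.
\bibitem{Gordin} Gordin, M.I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10, 1174--1176.
\bibitem{HCW} Huang, Y., Chen, X. and Wu, W.B. (2014). Recursive nonparametric estimation for time series. \emph{IEEE Trans. Inform. Theory} 60, 1301--1312.
\bibitem{Lep} L\'epingle, D. (1976). La variation d'ordre $p$ des semi-martingales. \emph{Z. Wahrsch. Verw. Gebiete} 36, 295--316.
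\bibitem{Loch} \L ochowski, R.M. (2013). On a generalisation of the Hahn--Jordan decomposition for real c\`adl\`ag functions. \emph{Colloq. Math.} 132, 121--138.
\bibitem{MS} Martins-Filho, C. and Saraiva, P. (2014). On asymptotic normality of the local polynomial regression estimator with stochastic bandwidths. arXiv:1409.0055.
\bibitem{McLeish} McLeish, D.L. (1975). A maximal inequality and dependent strong laws. \emph{Ann. Probab.} 3, 829--839.
\bibitem{Merai} Merai, M.E. Asymptotic distribution and variance reduction of recursive kernel conditional distribution and quantile estimators. arXiv:2612.45648.
\bibitem{PX} Pisier, G. and Xu, Q. (1988). The strong $p$-variation of martingales and orthogonal series. \emph{Probab. Theory Related Fields} 77, 497--514.
\bibitem{RT} Roussas, G.G. and Tran, L.T. (1992). Asymptotic normality of the recursive kernel regression estimate under dependence conditions. \emph{Ann. Statist.} 20, 98--120.
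\bibitem{SZ} Schafgans, M. and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.
\bibitem{Slaoui} Slaoui, Y. (2016). Optimal bandwidth selection for semi-recursive kernel regression estimators. arXiv:1607.00963.
\bibitem{YY} Yang, Y. and Yao, F. (2021). Online estimation for functional data. arXiv:2111.02750.
\end{thebibliography}

\end{document}
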